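# Online Optimization on Hadamard Manifolds without a Minimizer: Exact Escape Laws for Horospherically Convex Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask where Riemannian online gradient descent goes when the losses are horospherically convex (h-convex), the projection is removed, and the average loss has no minimizer. On every Hadamard manifold, the iterates follow the steepest ray of the average loss at exactly the speed of gradient flow. Curvature, temporal correlations and large step-sizes do not change this law, which fails for geodesically convex losses. For the online Tyler estimator, we show that the Lyapunov exponents of every stationary ergodic stream are the Harder–Narasimhan slopes of its marginal law. For independent samples satisfying a mild moment condition, we prove that the iterate stays within distance $O(\log T)$ of an online isotonic regression, and that this order is optimal. This yields an explicit limit law for the eigenvalues, and one-pass subspace recovery down to and including the critical inlier fraction.

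## I. Introduction

Many estimation problems minimize a convex function on a Hadamard manifold. When data arrive sequentially, a natural method is Riemannian online gradient descent (ROGD) [1]. Sahinoglu and Shahrampour [2] proved that on a bounded feasible set, ROGD has Euclidean regret whenever the losses are h-convex [3], [4].

Their main example lies outside that setting. They run ROGD without projection on Tyler's losses $\log(a_t^\top\Sigma^{-1}a_t)$, whose sum is unbounded below, and the determinant of the iterate diverges. Fixing the scale does not always restore a minimizer: if a subspace contains too many samples, the loss remains unbounded below. Regret against the best fixed point is then infinite, and the useful information lies in the way the iterates escape.

In Euclidean space with linear losses, the velocity of escape is the mean negative gradient. On a manifold, gradient steps do not commute, and growth rates of noncommuting products rarely have a formula. One would expect the velocity to depend on the correlations between the losses, and nonlinearly on the step-size.

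In this letter, we show that h-convexity rules out both effects, and we describe the online Tyler trajectory up to a logarithmic error.

- Section II recalls h-convexity and slopes at infinity.
- Section III determines the velocity of ROGD on any Hadamard manifold, shows that geodesic convexity (g-convexity) is not enough, and proves a confinement theorem valid for every fixed step-size.
- Section IV treats Tyler's losses. It computes the Lyapunov spectrum and proves our most precise result, Theorem IV.4, which reduces the matrix recursion to isotonic regression. The fluctuations and the subspace recovery threshold follow.

### A. Literature Review

**Optimization without a Minimizer.** Regret bounds for h-convex losses [2], [5] compare with a point of the manifold. For a single convex function without a minimizer, the steepest direction at infinity and the escape of gradient flow are studied in [6], [7]. Hirai and Sakabe [8] treat gradient descent on one smooth g-convex function, with a step-size limited by its smoothness, and apply it to scaling problems. Finer asymptotics of deterministic flows on quiver representations appear in [9].

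The closest stochastic result is due to Karlsson and Margulis [10]. It implies that ergodic products of nonexpansive maps, such as gradient steps on Busemann functions, track some ray at some speed. It gives no formula for either. We identify both, and for Tyler's losses we improve the error from $o(T)$ to $O(\log T)$ by replacing the ray with an explicit process.

**Tyler's Estimator.** The estimator was introduced in [11]; see [12] for its geometry and [13] for optimal finite-sample bounds. The batch estimator recovers a $k$-dimensional subspace of $\mathbb R^n$ when the inlier fraction exceeds $k/n$ and the data are otherwise generic [14]. This threshold is also studied in [15], [16]. Recursive scatter estimation has been analyzed with decreasing step-sizes when a true parameter exists [17]. Our analysis borrows three ideas from applied probability: drift bounds [18], state space collapse [19], and polyhedral potentials for reflected paths [20].

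## II. Problem Formulation

### A. Online Optimization

At round $t$, the learner holds a point $x_t$ of a finite-dimensional Hadamard manifold $M$ and then observes a loss $f_t:M\to\mathbb R$. There is no constraint. We fix a base point $o$, subtract constants so that $f_t(o)=0$, and write $F_T=\frac1T\sum_{t\le T}f_t$. We seek the position of $x_T$ for large $T$.

### B. Riemannian Optimization

The distance is denoted by $d(x,y)$, or $|xy|$ in proofs. A unit-speed ray $\gamma$ has Busemann function $B_\gamma(x)=\lim_{s\to\infty}(d(\gamma(s),x)-s)$. For $v\in T_yM$, put $B_{y,v}=\|v\|B_\gamma$, where $\gamma$ leaves $y$ in the direction $-v$, and put $B_{y,0}=0$.

**Definition II.1 (h-convexity [3]).** A function $f$ is h-convex if every $y\in M$ admits an *h-subgradient* $v\in T_yM$, meaning that $f-f(y)\ge B_{y,v}$ on $M$.

Such functions are g-convex. A scaled Busemann function $b$ is h-convex, since $b-b(y)=B_{y,\operatorname{grad}b(y)}$. We use the following cosine law.

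**Lemma II.2 ([3, Lemma 2]).** For $y,u\in M$ and $v\in T_yM$,
$$d^2(\mathrm{Exp}_y(-v),u)\le d^2(y,u)+2B_{y,v}(u)+\|v\|^2 .$$

Let $F$ be Lipschitz and g-convex, with $F(o)=0$. Its *slope* along a unit-speed ray $\gamma$ from $o$ is $F^\infty(\gamma)=\lim_{s\to\infty}F(\gamma(s))/s$. By convexity, the quotient is nondecreasing in $s$.

**Lemma II.3.** The slope attains its minimum. For every $c<\min F^\infty$, there is $R>0$ such that $F(x)\ge c\,d(o,x)$ whenever $d(o,x)\ge R$.

*Proof.* The continuous functions $\psi_R(v)=F(\mathrm{Exp}_o(Rv))/R$ increase to the slope on the compact unit sphere of $T_oM$. The slope is therefore lower semicontinuous. The open sets $\{\psi_R>c\}$ increase and cover the sphere, so one of them is the whole sphere. ∎

We call $\sigma=\max\{0,-\min F^\infty\}$ the *escape rate* of $F$, and a minimizing ray a *steepest ray*.

## III. Theoretical Analysis

### A. Technical Assumptions

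**Assumption III.1.** Every $f_t$ is h-convex and $L$-Lipschitz.

**Assumption III.2.** The averages $F_T$ converge pointwise to a function $F$. If its escape rate $\sigma$ is positive, then $F_T^\infty(\gamma)\to-\sigma$ for a steepest ray $\gamma$ of $F$.

The limit $F$ is g-convex, but need not be h-convex. Assumption III.2 is deterministic. It holds almost surely for stationary ergodic losses satisfying Assumption III.1, with $F=\mathbb Ef_1$. Indeed, Birkhoff's theorem applies on a countable dense subset of $M$, and to $f_t^\infty(\gamma)$, whose mean is $F^\infty(\gamma)$ by bounded convergence.

### B. Algorithm

> **Algorithm 1: ROGD without projection**
>
> **Input:** any $x_1\in M$ and step-sizes $\eta_t>0$.
>
> **For** $t=1,2,\dots$, take an h-subgradient $g_t$ of $f_t$ at $x_t$ and set $x_{t+1}=\mathrm{Exp}_{x_t}(-\eta_tg_t)$.

For random losses, $g_t$ is a measurable function of $(f_t,x_t)$. Since $\|g_t\|\le L$, Lemma II.2 gives the inequality that underlies the regret bound of [2]:
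$$|x_{t+1}u|^2\le|x_tu|^2+2\eta_t\big(f_t(u)-f_t(x_t)\big)+\eta_t^2L^2\qquad(u\in M).\tag{1}$$

### C. Main Results

**Theorem III.3 (Velocity of ROGD).** Let Assumptions III.1 and III.2 hold. Suppose that $\eta_t$ is nonincreasing and $\tau_T:=\sum_{t\le T}\eta_t\to\infty$. Then
$$d\big(x_{T+1},\gamma(\sigma\tau_T)\big)=o(\tau_T),$$
where $\gamma(0)=o$ if $\sigma=0$. In particular, every fixed step-size $\eta>0$ gives speed exactly $\eta\sigma$.

*Proof.* Summing (1) gives
$$|x_{T+1}u|^2\le|x_1u|^2+2\sum_{t\le T}\eta_t\big(f_t(u)-f_t(x_t)\big)+\eta_1L^2\tau_T.\tag{2}$$
By summation by parts, $\tau_T^{-1}\sum_{t\le T}\eta_tf_t$ is a convex combination of $F_1,\dots,F_T$ in which each fixed $F_t$ has vanishing weight. Both limits in Assumption III.2 therefore hold for these weighted averages.

Put $\rho_t=|ox_t|$. We first show that
$$\sum_{t\le T}\eta_t\big(f_t(x_t)+\sigma\rho_t\big)\ge-o(\tau_T^2).\tag{3}$$
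Fix $\epsilon>0$ and an integer $k\ge1$. By Lemma II.3, there is $R$ such that $F\ge-(\sigma+\epsilon)R$ on the sphere of radius $R$ about $o$. Split the rounds into the $k$ intervals
$$J=\{t:(j-1)\tau_T/k<\tau_t\le j\tau_T/k\},\qquad 1\le j\le k.$$
Each has total weight $\tau_T/k+O(1)$. Subtracting two initial sums shows that the weighted average $F_J$ of the losses in $J$ tends pointwise to $F$. The convergence is uniform on the sphere, by the Lipschitz bound. For large $T$, convexity and $F_J(o)=0$ then give
$$F_J(x)\ge-(\sigma+2\epsilon)|ox|-LR\qquad(x\in M).$$
Apply this at the first iterate $x$ of $J$. We have $|ox|\le L\tau_T+O(1)$ and $|xx_t|\le L\tau_T/k+O(1)$ for $t\in J$. Since $f_t+\sigma d(o,\cdot)$ is $2L$-Lipschitz, the left side of (3) is at least
$$-(2\epsilon L+2L^2/k)\tau_T^2-O(\tau_T).$$
As $\epsilon$ and $k$ are arbitrary, (3) follows.

Let $c=\limsup\rho_{t+1}/\tau_t\le L$. Using $\sum_{t\le T}\eta_t\tau_{t-1}\le\tau_T^2/2$ in (3), we obtain
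$$-2\sum_{t\le T}\eta_tf_t(x_t)\le(\sigma c+o(1))\tau_T^2.$$
Taking $u=o$ in (2) yields $c^2\le\sigma c$. Hence $c\le\sigma$, which settles the case $\sigma=0$.

If $\sigma>0$, take $u=\gamma(\sigma\tau_T)$. Convexity gives $f_t(u)\le\sigma\tau_Tf_t^\infty(\gamma)$, so (2) becomes
$$|x_{T+1}u|^2\le\big(\sigma^2-2\sigma^2+\sigma c+o(1)\big)\tau_T^2\le o(\tau_T^2).\qquad∎$$

**Remark III.4 (g-convexity is not enough).** In the hyperbolic plane, fix any $\eta>0$ and start with $|ox_1|\ge\eta$. Rotate the line $ox_t$ counterclockwise about $o$ until its distance from $x_t$ is $\eta/3$. Let $H_t$ be the closed side not containing $x_t$, and let $f_t=d(\cdot,H_t)$. This loss is g-convex, 1-Lipschitz and minimized at $o$.

The gradient step crosses the line orthogonally, so the hyperbolic Pythagorean theorem gives
$$\cosh|ox_{t+1}|=\frac{\cosh(2\eta/3)}{\cosh(\eta/3)}\cosh|ox_t|.$$
The iterates escape at positive speed. The rotation angles and the angles $\angle x_tox_{t+1}$ decay geometrically, so $H_t$ converges to a half-plane. Thus Assumption III.2 holds with $\sigma=0$, while the conclusion of the theorem fails.

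We next control the distance from the iterates to a set along which they may escape.

**Theorem III.5 (Confinement).** Let the losses be i.i.d. with mean $F$ and satisfy Assumption III.1, and let $\eta_t=\eta>0$. Let $b=B_{o,v}$ with $\|v\|\le L$. Let $K\subseteq M$ be nonempty, closed and mapped into itself by $y\mapsto\mathrm{Exp}_y(-\eta\operatorname{grad}b(y))$. Suppose that $G=F-b$ satisfies
$$G\le C_0\ \text{ on }K,\qquad G\ge c_0\,d(\cdot,K)-C_0\ \text{ on }M,$$
with $c_0,C_0>0$. Then $\sup_t\mathbb Ee^{\beta d(x_t,K)}<\infty$ for some $\beta>0$, and $d(x_t,K)=O(\log t)$ almost surely.

*Proof.* Put $r_t=d(x_t,K)$, and let $\mathbb E_t$ denote expectation given $f_1,\dots,f_{t-1}$. Let $y\in K$ be nearest to $x_t$, and let $y'\in K$ be its image under the stated map. Lemma II.2 and $b(y')\le b(y)$ give
$$|x_ty'|^2\le r_t^2+2\eta\big(b(x_t)-b(y')\big)+\eta^2L^2.$$
Combining this with (1) at $u=y'$,
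$$\mathbb E_tr_{t+1}^2\le r_t^2+2\eta\big(G(y')-G(x_t)\big)+2\eta^2L^2 .$$
If $r_t\ge r_*:=(4C_0+2\eta L^2)/c_0$, the right side is at most $r_t^2-\eta c_0r_t$. In that case $\mathbb E_tr_{t+1}\le r_t-\eta c_0/2$.

We always have $|r_{t+1}-r_t|\le\eta L$. Take $\beta=\min\{1/(\eta L),c_0/(4\eta L^2)\}$ and use $e^s\le1+s+s^2$ for $|s|\le1$. This gives
$$\mathbb E_te^{\beta r_{t+1}}\le e^{-\beta\eta c_0/4}e^{\beta r_t}+e^{\beta(r_*+\eta L)}.$$
Iteration bounds the moments, and the Borel–Cantelli lemma gives the last claim. ∎

## IV. Online Tyler's $M$-Estimator on the SPD Manifold

Let $M$ be the manifold of symmetric positive definite (SPD) $n\times n$ matrices, with $d(X,Y)=\|\log(X^{-1/2}YX^{-1/2})\|_F$ and $o=I$. Note that $d(X,Y)\le\delta$ implies $e^{-\delta}Y\preceq X\preceq e^\delta Y$. Eigenvalues $\lambda_i$ are listed in decreasing order.

For $\Lambda=\operatorname{diag}(\theta_1,\dots,\theta_n)$ with nonincreasing entries, the standard formula for Busemann functions [21] is
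$$B_{I,-\Lambda}(\Sigma)=\sum_{i=1}^n(\theta_i-\theta_{i+1})\log\det(\Sigma^{-1})_{1:i,1:i},\qquad\theta_{n+1}=0.\tag{4}$$
In particular, for a unit vector $a_t$, the loss $f_t(\Sigma)=\log(a_t^\top\Sigma^{-1}a_t)$ is a Busemann function, so $L=1$. Its gradient is $-a_ta_t^\top/(a_t^\top\Sigma^{-1}a_t)$, and Algorithm 1 reads
$$\Sigma_{t+1}=\Sigma_t+(e^{\eta_t}-1)\frac{a_ta_t^\top}{a_t^\top\Sigma_t^{-1}a_t},\qquad\det\Sigma_{t+1}=e^{\eta_t}\det\Sigma_t.\tag{5}$$
This recursion ignores the lengths of the samples and commutes with linear changes of coordinates.

**The flag of the data.** Let the samples have law $\nu$ on $\mathbb R^n\setminus\{0\}$, not carried by a hyperplane. Set $V_0=\{0\}$. Given $V_{q-1}\ne\mathbb R^n$, choose $V_q$ of least dimension among the subspaces $V\supsetneq V_{q-1}$ that maximize
$$\frac{\nu(V\setminus V_{q-1})}{\dim(V/V_{q-1})}.$$
A maximizer exists because $V\mapsto\nu(V)$ is upper semicontinuous on each Grassmannian. The construction ends at $V_m=\mathbb R^n$. Write
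$$n_q=\dim(V_q/V_{q-1}),\qquad\pi_q=\nu(V_q\setminus V_{q-1}),\qquad\mu_q=\pi_q/n_q.$$
Since $V_{q+1}$ competes with $V_q$, we have $\mu_1\ge\dots\ge\mu_m>0$. These are the Harder–Narasimhan slopes of $\nu$. By construction,
$$\nu(W\setminus V_{q-1})\le\mu_q\dim(W/V_{q-1})\qquad(V_{q-1}\subseteq W\subseteq V_q),\tag{6}$$
with strict inequality unless $W$ is $V_{q-1}$ or $V_q$. Let $\theta_1\ge\dots\ge\theta_n$ list each $\mu_q$ with multiplicity $n_q$, and put $\Lambda=\operatorname{diag}(\theta)$. Then $\sum_i\theta_i=1$.

**Adapted coordinates.** A sample has *type* $q$ if it lies in $V_q\setminus V_{q-1}$. Let $W_q$ be the smallest subspace containing almost all samples of type $q$. By (6), $W_q+V_{q-1}=V_q$, so we can choose $E_q\subseteq W_q$ with $V_q=V_{q-1}\oplus E_q$.

We use coordinates in which $E_1,\dots,E_m$ are consecutive coordinate blocks, and then normalize the samples to unit length. Returning to the original coordinates changes each $\log\lambda_i(\Sigma_t)$ by $O(1)$. The initial matrix $\Sigma_1$ is arbitrary.

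### A. Lyapunov Spectrum

**Theorem IV.1.** Let $(a_t)$ be stationary and ergodic with marginal law $\nu$, and let the step-sizes be as in Theorem III.3. Almost surely, $d(\Sigma_{T+1},e^{\tau_T\Lambda})=o(\tau_T)$. Hence
$$\frac{\log\lambda_i(\Sigma_{T+1})}{\tau_T}\longrightarrow\theta_i\qquad(1\le i\le n).$$

*Proof.* Let $H$ be symmetric with eigenvalues $h_1\ge\dots\ge h_n$, and let $U_i$ be the span of its first $i$ eigenvectors. Then $s^{-1}\log(a^\top e^{-sH}a)\to-h_i$, where $i$ is the least index with $a\in U_i$. Therefore
$$\lim_{s\to\infty}\frac{F(e^{sH})}s=-h_n-\sum_{i<n}(h_i-h_{i+1})\nu(U_i).\tag{7}$$
For a subspace $U$, put $k_q=\dim(U\cap V_q)-\dim(U\cap V_{q-1})\le n_q$. Applying (6) to $W=(U\cap V_q)+V_{q-1}$ gives
$$\nu(U)\le\sum_q\mu_qk_q\le\theta_1+\dots+\theta_{\dim U}.$$
Thus (7) is at least $-\sum_ih_i\theta_i\ge-\|H\|_F\|\Lambda\|_F$, with equality for $H=\Lambda$. So $\sigma=\|\Lambda\|_F$, and $\gamma(s)=e^{s\Lambda/\sigma}$ is a steepest ray. Theorem III.3 applies. ∎

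No moment condition is needed, and the schedule $\eta/\sqrt t$ used in the experiments of [2] is covered.

### B. Reduction to Online Isotonic Regression

For a sample $a$ of type $q$, let $\bar a$ be its component in $E_q$. Its norm is the distance from $a$ to $V_{q-1}$.

**Assumption IV.2.** The samples are i.i.d., $\eta_t=\eta>0$, and $\mathbb E\|\bar a\|^{-\alpha}<\infty$ for some $\alpha>0$.

The moment condition holds, for example, when sampling from any finite data set. Below, the positive constants $c,C$ may change from line to line and depend only on $\nu$, $\eta$, $\Sigma_1$ and the chosen coordinates.

Write $p\prec q$ if $p\ne q$ and $W_q$ is not orthogonal to $E_p$. This implies $p<q$. Define
$$\mathcal C=\{z\in\mathbb R^m:z(p)\ge z(q)\text{ whenever }p\prec q\},\qquad D(z)=\operatorname{diag}\big(e^{z(1)}I_{n_1},\dots,e^{z(m)}I_{n_m}\big).$$
Give $\mathbb R^m$ the norm $\|z\|^2=\sum_qn_qz(q)^2$, which makes $D$ an isometric embedding. The projection $\Pi$ onto $\mathcal C$ in this norm is a weighted isotonic regression.

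**Lemma IV.3.** Under Assumption IV.2, the hypotheses of Theorem III.5 hold with $b=B_{I,-\Lambda}$ and $K=D(\mathcal C)$.

*Proof.* We have $\|\Lambda\|_F\le1$ and $\mu=(\mu_q)\in\mathcal C$. The geodesics $D(z+s\mu)$ are parallel to $e^{s\Lambda}$, so they are the gradient lines of $-b$. This proves the invariance of $K$.

Let $P=\Sigma^{-1}$, and define the Schur complement $P_q$ on $E_q$ by
$$v^\top P_qv=\min_{w\in V_{q-1}}(v+w)^\top P(v+w).$$
Put $y(q)=-n_q^{-1}\log\det P_q$. The determinant of $P$ restricted to $V_q$ is $\prod_{p\le q}\det P_p$, so (4) gives $b(\Sigma)=-\sum_q\pi_qy(q)$.

If $\Sigma=D(z)$ with $z\in\mathcal C$, then $y=z$, and $a^\top Pa\le e^{-z(q)}$ for almost every sample of type $q$. Hence $G=F-b\le0$ on $K$.

For the lower bound, let $\mathbb E_q$ denote expectation given type $q$. Write $G=\sum_q\pi_q(G_q'+G_q'')$, where
$$G_q'=\mathbb E_q\log\frac{a^\top Pa}{\bar a^\top P_q\bar a},\qquad G_q''=\mathbb E_q\log\big(\bar a^\top e^{y(q)}P_q\bar a\big).$$
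Both terms are finite, and the first has a nonnegative integrand.

Up to the constant $\mathbb E_q\log\|\bar a\|^2$, the term $G''_q$ is the mean Tyler loss of $\bar a/\|\bar a\|$ at the unit-determinant matrix $(e^{y(q)}P_q)^{-1}$. By strictness in (6), $\bar a$ lies in a proper nonzero subspace $U\subset E_q$ with conditional probability less than $\dim U/n_q$. Formula (7) then gives a positive slope in every nonzero traceless direction. Lemma II.3, applied on the manifold of unit-determinant matrices, yields
$$G_q''\ge c\,s_q-C,\qquad s_q:=\log\|e^{y(q)}P_q\|_{\rm op}\ge0.\tag{8}$$
This is immediate when $n_q=1$.

By the definition of $W_q$, there is $\epsilon>0$ such that $\mathbb E_q\langle a,v\rangle^2\ge2\epsilon$ for all unit $v\in W_q$. Thus $\langle a,v\rangle^2\ge\epsilon$ with conditional probability at least $\epsilon$. Choose a unit $v\in W_q$ maximizing $v^\top Pv$, and write the maximum as $e^{\omega_q-y(q)}$. For $a\in W_q$ we have $a^\top Pa\ge e^{\omega_q-y(q)}\langle a,v\rangle^2$, while $\bar a^\top P_q\bar a\le e^{s_q-y(q)}$. Therefore
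$$G_q'\ge\epsilon\max\{0,\ \omega_q-s_q+\log\epsilon\}.\tag{9}$$

By (8) and (9), $G$ is bounded below. Put $\Gamma=G(\Sigma)-\inf G+1$. Since every $\pi_q$ is positive, the same inequalities give $s_q,\omega_q\le C\Gamma$. In other words,
$$v^\top Pv\le e^{C\Gamma-y(q)}\|v\|^2\qquad(v\in W_q).\tag{10}$$
As $E_q\subseteq W_q$, the matrix $D(y)^{1/2}PD(y)^{1/2}$ has trace at most $ne^{C\Gamma}$. Its determinant is one, so all its log-eigenvalues are $O(\Gamma)$. Thus $d(\Sigma,D(y))\le C\Gamma$.

For each pair $p\prec q$, fix a unit $v\in W_q$ with a nonzero component in $E_p$. The last bound gives $v^\top Pv\ge e^{-C\Gamma-y(p)}$. Comparing with (10), we get $y(q)\le y(p)+C_1\Gamma$, with one constant $C_1$ for all pairs. Since $p<q$, the vector $(y(q)-qC_1\Gamma)_q$ belongs to $\mathcal C$. Hence $d(\Sigma,K)\le C\Gamma$, which is the required lower bound on $G$. ∎

The iterates therefore stay near $K$. We now locate them along it.

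**Theorem IV.4 (Isotonic approximation).** Let Assumption IV.2 hold, and let $q_t$ be the type of $a_t$. With $\mathbf e_q$ the standard basis of $\mathbb R^m$, define
$$z_1=0,\qquad z_{t+1}=\Pi\big(z_t+\eta\,\mathbf e_{q_t}/n_{q_t}\big).\tag{11}$$
Then, almost surely,
$$d\big(\Sigma_T,D(z_T)\big)=O(\log T).$$

*Proof.* Apply Theorem III.5 and Lemma IV.3, and apply the Borel–Cantelli lemma to $\|\bar a_t\|^{-\alpha}$. Almost surely, for all large $T$, there are $y_1,\dots,y_T\in\mathcal C$ such that
$$e^{-\delta}D(y_t)\preceq\Sigma_t\preceq e^\delta D(y_t),\qquad\|\bar a_t\|^2\ge e^{-\delta}\qquad(t\le T),\tag{12}$$
where $\delta=C\log T\ge\log T$. Put $w_t=y_t-z_t$. It suffices to prove $\|w_T\|\le C\delta$.

For $A\subseteq\{1,\dots,m\}$, let $n_A=\sum_{q\in A}n_q$ and $z[A]=\sum_{q\in A}n_qz(q)$. Let $\Sigma[A]$ be the principal submatrix on the blocks in $A$, with empty determinant equal to one. By (12),
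$$\big|\log\det\Sigma_t[A]-y_t[A]\big|\le n\delta.\tag{13}$$
Set $\kappa=(2n+2)\delta$ and consider
$$\Phi_t(A)=\log\det\Sigma_t[A]-z_t[A]-\kappa\,n_A(n-n_A).$$
Fix $t<T$, and let $A$ maximize $\Phi_{t+1}$. We show that $\Phi_{t+1}(A)\le\Phi_t(A)+\eta/T$.

*Separation.* Let $p\in A$ and $q\notin A$. Comparing $A$ with $A\setminus\{p\}$ and $A\cup\{q\}$, and using (13), gives
$$w_{t+1}(p)\ge\kappa(n-2n_A+n_p)-2n\delta,\qquad w_{t+1}(q)\le\kappa(n-2n_A-n_q)+2n\delta.$$
Consequently,
$$w_{t+1}(p)-w_{t+1}(q)\ge4\delta\qquad(p\in A,\ q\notin A).\tag{14}$$

*The Euclidean step.* The optimality conditions for $\Pi$ read
$$\operatorname{diag}(n_1,\dots,n_m)(z_{t+1}-z_t)=\eta\,\mathbf e_{q_t}+\sum_{p\prec q}\ell_{pq}(\mathbf e_p-\mathbf e_q).$$
Here $\ell_{pq}\ge0$, and $\ell_{pq}>0$ only if $z_{t+1}(p)=z_{t+1}(q)$. For such a pair, $y_{t+1}\in\mathcal C$ gives $w_{t+1}(p)\ge w_{t+1}(q)$. By (14), we cannot then have $q\in A$ and $p\notin A$. Hence
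$$z_{t+1}[A]-z_t[A]\ge\eta\,\mathbf 1\{q_t\in A\}.\tag{15}$$

*The matrix step.* Write $a=a_t$, and let $a_A$ be its restriction to the blocks in $A$. Since $a^\top\Sigma_{t+1}^{-1}a=e^{-\eta}a^\top\Sigma_t^{-1}a$, the matrix determinant lemma and (5) give
$$\log\frac{\det\Sigma_{t+1}[A]}{\det\Sigma_t[A]}=-\log\big(1-(1-e^{-\eta})\chi\big),\qquad\chi=\frac{a_A^\top\Sigma_{t+1}[A]^{-1}a_A}{a^\top\Sigma_{t+1}^{-1}a}.$$
The formula $a^\top\Sigma^{-1}a=\max_v(2\langle a,v\rangle-v^\top\Sigma v)$ shows that $0\le\chi\le1$. By convexity in $\chi$, the increment is at most $\eta\chi$.

Suppose that $q_t\notin A$. Then $a_A$ is supported on blocks $p\in A$ with $p\prec q_t$. For these blocks, $z_{t+1}(p)\ge z_{t+1}(q_t)$, so (14) gives $y_{t+1}(p)\ge y_{t+1}(q_t)+4\delta$. By (12),
$$\chi\le\frac{e^{\delta}e^{-y_{t+1}(q_t)-4\delta}}{e^{-\delta}e^{-y_{t+1}(q_t)}\|\bar a\|^2}\le e^{-\delta}\le\frac1T.$$
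In both cases, the increment is at most $\eta\,\mathbf 1\{q_t\in A\}+\eta/T$. Together with (15), this proves $\Phi_{t+1}(A)\le\Phi_t(A)+\eta/T$.

*Summation.* It follows that $\max\Phi_T\le\max\Phi_1+\eta\le C$. Taking $A=\{q\}$ and using (13) gives $w_T(q)\le C\delta$ for every $q$. Both $\log\det\Sigma_t$ and $\sum_qn_qz_t(q)$ increase by exactly $\eta$ per round, so $|\sum_qn_qw_T(q)|\le C\delta$. Therefore $w_T(q)\ge-C\delta$ as well. ∎

**Remark IV.5.** The vector $z_t/\eta$ depends only on the types of the samples. Thus, up to factors polynomial in $T$, changing the step-size merely raises all eigenvalues to a common power.

The order $\log T$ cannot be improved. Sample uniformly from three distinct lines in the plane, so that $m=1$. Almost surely, for large $T$, some sample $a$ repeats at least $c\log T$ times in a row before time $T$. During this run, its 1-Lipschitz loss decreases by $\eta$ per round at $\Sigma_t$, and by $\eta/2$ per round at $D(z_t)$. The distance is therefore $\Omega(\log T)$ at one end of the run.

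### C. Fluctuations and Subspace Recovery

Let $\mathcal C_0$ be the cone obtained from $\mathcal C$ by keeping only the constraints $p\prec q$ with $\mu_p=\mu_q$. It has nonempty interior.

**Corollary IV.6 (Limit law).** Let Assumption IV.2 hold. Let $Z$ be a centered Gaussian vector with covariance $\operatorname{diag}(\mu_q/n_q)-\mu\mu^\top$, conditioned to lie in $\mathcal C_0$. Then
$$\left(\frac{\log\lambda_i(\Sigma_T)-\eta T\theta_i}{\eta\sqrt T}\right)_{i\le n}$$
converges in law to the vector obtained by repeating each $Z(q)$ exactly $n_q$ times and sorting decreasingly within each group of equal slopes.

*Proof.* By Theorem IV.4, it suffices to prove $(z_T-\eta T\mu)/(\eta\sqrt T)\Rightarrow Z$.

Theorems IV.1 and IV.4 give $z_t/t\to\eta\mu$. The constraints omitted from $\mathcal C_0$ are therefore inactive after an almost surely finite time. Translation along $\mu$ preserves $\mathcal C_0$, and projections are nonexpansive. Hence $z_t/\eta-(t-1)\mu$ stays within a finite random distance of the walk that starts at zero, takes the centered steps $\mathbf e_{q_t}/n_{q_t}-\mu$, and is projected onto $\mathcal C_0$ after each step.

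This walk is the normal Skorokhod reflection of the unprojected walk. On a convex polyhedron, normal reflection is Lipschitz in the uniform norm [20]. By Donsker's theorem, the rescaled walk converges to Brownian motion with the stated covariance, reflected in $\mathcal C_0$.

It remains to compute its law at time one. Decompose $\mathbb R^m$ orthogonally into the vectors constant on each slope group and the spaces $\mathcal H_j$ of vectors supported on group $j$ with weighted sum zero. The cone $\mathcal C_0$ splits accordingly, and the first factor is unconstrained. The driving Brownian components are independent, and the component in $\mathcal H_j$ is isotropic in the weighted norm.

Thus we need only consider isotropic reflected Brownian motion started at the apex of a polyhedral cone. Let $Q_s$ be its semigroup, which is symmetric for Lebesgue measure on the cone (see [22]), and let $H_s$ be the free heat semigroup. If $f$ is smooth, radial and compactly supported, then $H_sf$ is radial. Its gradient at a boundary point is orthogonal to the normals there, so Itô's formula gives $Q_1f=H_1f$ on the cone. By symmetry,
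$$\int f\,Q_1g=\int g\,H_1f$$
for bounded continuous $g$, with both integrals over the cone. Let $f\ge0$ have unit mass on the cone and concentrate at the apex. In the limit, $Q_1g(0)$ equals the Gaussian mean of $g$ conditioned on the cone. ∎

As an example, let $V\subset\mathbb R^n$ have dimension $0<k<n$. With probability $\pi\in(0,1)$, draw an inlier from a nondegenerate centered Gaussian on $V$. Otherwise, draw an outlier from one on $\mathbb R^n$. Let $\varphi_T$ be the largest principal angle between $V$ and the span of the top $k$ eigenvectors of $\Sigma_T$, and put $\Delta_T=\log(\lambda_k(\Sigma_T)/\lambda_{k+1}(\Sigma_T))$.

**Corollary IV.7 (One-pass subspace recovery).** For independent samples and every fixed $\eta>0$, the following hold.

1. If $\pi<k/n$, the condition number of $\Sigma_T$ is bounded in probability.
2. If $\pi=k/n$, then $\Delta_T/\sqrt T\Rightarrow\eta|N|/\sqrt{k(n-k)}$, where $N$ is standard normal.
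3. If $\pi>k/n$, then $\Delta_T/T\to\eta(n\pi-k)/(k(n-k))$ almost surely.

In the last two cases, $\sin^2\varphi_T\le e^{-\Delta_T+O(\log T)}$ almost surely. In particular, $V$ is recovered in probability even at $\pi=k/n$.

*Proof.* A proper subspace has mass $\pi$ if it contains $V$, and mass zero otherwise. In case 1, we have $m=1$ and $K$ consists of scalar matrices, so Theorem III.5 and Lemma IV.3 apply.

In the other cases, $m=2$, $V_1=V$ and $1\prec2$. The slopes are $\pi/k$ and $(1-\pi)/(n-k)$, and Assumption IV.2 holds for $\alpha<1$. The limits follow from Corollary IV.6 and Theorem IV.1.

Finally, let $U$ be the span of the top $k$ eigenvectors. For a unit vector $v\perp V$ with projection $v_U$ onto $U$, Theorem IV.4 gives
$$\lambda_k(\Sigma_T)\|v_U\|^2\le v^\top\Sigma_Tv\le e^{z_T(2)+O(\log T)}=\lambda_{k+1}(\Sigma_T)e^{O(\log T)}.$$
This also holds in the original coordinates, and maximizing over $v$ bounds the angle. ∎

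## V. Conclusions

We determined the asymptotic velocity of unprojected ROGD for h-convex losses on every Hadamard manifold, and showed that the same law fails under g-convexity. For Tyler's losses, the Lyapunov exponents are the Harder–Narasimhan slopes of the data. With independent samples and a moment condition, the trajectory is an online isotonic regression up to an optimal logarithmic error.

The results are asymptotic, and the constants in Section IV depend on the data law. Explicit finite-time constants, inliers that lie only near a subspace, and analogues of Theorem IV.4 on other symmetric spaces remain to be studied.

## References

[1] X. Wang, Z. Tu, Y. Hong, Y. Wu and G. Shi. Online optimization over Riemannian manifolds. *J. Mach. Learn. Res.* 24, 2023.

[2] E. Sahinoglu and S. Shahrampour. Online optimization on Hadamard manifolds: Curvature independent regret bounds on horospherically convex objectives. arXiv:2509.11236, 2025.

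[3] C. Criscitiello and J. Kim. Horospherically convex optimization on Hadamard manifolds. Part I: Analysis and algorithms. arXiv:2505.16970, 2025.

[4] A. Goodwin, A. S. Lewis, G. López-Acedo and A. Nicolae. A subgradient splitting algorithm for optimization on nonpositively curved metric spaces. Preprint, 2024.

[5] Z. Cai, E. Sahinoglu and S. Shahrampour. Curvature-independent regret bounds for distributed online optimization on Hadamard manifolds. arXiv:2609.13646, 2026.

[6] M. Kapovich, B. Leeb and J. Millson. Convex functions on symmetric spaces, side lengths of polygons and the stability inequalities for weighted configurations at infinity. *J. Differential Geom.* 81, 2009.

[7] P.-E. Caprace and A. Lytchak. At infinity of finite-dimensional CAT(0) spaces. *Math. Ann.* 346, 2010.

[8] H. Hirai and K. Sakabe. Gradient descent for unbounded convex functions on Hadamard manifolds and its applications to scaling problems. *FOCS*, 2024.

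[9] F. Haiden, L. Katzarkov, M. Kontsevich and P. Pandit. Semistability, modular lattices, and iterated logarithms. *J. Differential Geom.* 123, 2023.

[10] A. Karlsson and G. A. Margulis. A multiplicative ergodic theorem and nonpositively curved spaces. *Comm. Math. Phys.* 208, 1999.

[11] D. E. Tyler. A distribution-free M-estimator of multivariate scatter. *Ann. Statist.* 15, 1987.

[12] C. Auderset, C. Mazza and E. A. Ruh. Angular Gaussian and Cauchy estimation. *J. Multivariate Anal.* 93, 2005.

[13] L. C. Lau and A. Ramachandran. Optimal bounds for Tyler's M-estimator for elliptical distributions. arXiv:2510.13751, 2025.

[14] T. Zhang. Robust subspace recovery by Tyler's M-estimator. *Inf. Inference* 5, 2016.

[15] M. Hardt and A. Moitra. Algorithms and hardness for robust subspace recovery. *COLT*, 2013.

[16] G. Lerman and T. Zhang. The sharp phase transition of Tyler's M-estimator for robust subspace recovery. arXiv:2606.06782, 2026.

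[17] J. Zhou and S. Said. Fast, asymptotically efficient, recursive estimation in a Riemannian manifold. arXiv:1805.06811, 2018.

[18] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.* 14, 1982.

[19] M. Bramson. State space collapse with application to heavy traffic limits for multiclass queueing networks. *Queueing Systems* 30, 1998.

[20] P. Dupuis and H. Ishii. On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications. *Stochastics Stochastics Rep.* 35, 1991.

[21] H. Hirai. Convex analysis on Hadamard spaces and scaling problems. *Found. Comput. Math.* 24, 2024.

[22] R. F. Bass and P. Hsu. The semimartingale structure of reflecting Brownian motion. *Proc. Amer. Math. Soc.* 108, 1990.
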